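# Self-adaptive step sizes can destroy strong convergence for linear split common fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the usual self-adaptive step size for the split common fixed-point problem can replace a constant one at no cost. For linear firmly nonexpansive operators, an admissible constant step size gives strong convergence. We construct such a problem in $\ell^2$, and a starting point, for which the self-adaptive iterates converge weakly but never reduce their distance to the unique solution by more than a prescribed fraction. The construction covers the inertial primal-dual algorithm of Zhao and Li with constant relaxation and dual parameters, whichever admissible inertial factors are used. The step sizes in the example converge at the rate $O(k^{-q})$, for any prescribed $q<1/2$. This threshold is sharp: for affine or odd nonexpansive operators and a constant dual parameter, admissible step sizes that differ from a constant by a square summable sequence give strong convergence. For these operators, bounded admissible step sizes suffice if one of the two residual operators is angle-bounded. We also prove that the Gearhart–Koshy method converges strongly for every linear nonexpansive operator.

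**Keywords.** Split common fixed-point problem; Self-adaptive algorithm; Inertial technique; Strong convergence; Counterexample.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Given operators $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) of Censor and Segal [1] asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{1.1}$$
Taking projections for $U$ and $T$ gives the split feasibility problem (SFP) [2]. The basic method, which extends the CQ algorithm of Byrne [3], is
$$x_{k+1}=U\big(x_k-\gamma_kA^*(I-T)Ax_k\big).\tag{1.2}$$
For firmly nonexpansive operators, it converges weakly with any constant step size in $(0,2/\|A\|^2)$.

Since $\|A\|$ is often unavailable, López et al. [4] proposed computing the step size from the current residual. For the SCFP (see [5, 6]), the rule reads
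$$\gamma_k=\rho\,\frac{\|r_k\|^2}{\|A^*r_k\|^2},\tag{1.3}$$
where $r_k=(I-T)Ax_k$, and a fixed positive value is used if $r_k=0$. Zhao and Li [7] combined this rule with a dual variable and an inertial term, and proved weak convergence. The weak convergence theorems are the same for constant and self-adaptive step sizes, so (1.3) appears to cost nothing.

For nonlinear operators, neither choice gives strong convergence in general, by the example of Hundal [8]. Related nonlinear examples can be found in [9, 10, 11]. The linear case is different. There, (1.2) with a constant step size converges strongly by a theorem of Baillon, Bruck and Reich [12], which holds for all odd averaged operators.

Several results suggest that this strong convergence is robust. Products of finitely many orthogonal projections converge strongly if each factor recurs with bounded gaps [13]. The divergent products of Paszkiewicz [14] and of Kopecká and Müller [15] must therefore omit some factor for arbitrarily long stretches. The rule (1.3) also gives strong convergence for a linear equation [16], and CQ-type methods converge strongly under regularity assumptions [17].

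Our main result, Theorem 4.1, shows that self-adaptivity alone can destroy strong convergence. We construct linear firmly nonexpansive operators $U$ and $T$, and a diagonal operator $A$ close to the identity, such that $0$ is the only solution of (1.1) and, for a suitable starting point,
$$\|x_k\|\ge(1-\varepsilon)\|x_0\|,\qquad 0\le\gamma_k-\rho\le\varepsilon k^{-q}\qquad(k\ge1).$$
Here $\varepsilon>0$ and $q<1/2$ are prescribed. On the same problem, the constant step size $\rho$ gives strong convergence from every starting point. Neither inertia nor a dual variable with a constant parameter prevents the failure. We know of no earlier linear example for (1.2)–(1.3).

Theorem 3.1 shows what such an example requires. For affine or odd nonexpansive operators and a constant dual parameter, convergence is strong whenever $\{\gamma_k-\rho\}\in\ell^2$. By our example, $\ell^2$ cannot be replaced by $\ell^r$ for any $r>2$. Convergence is also strong if the step sizes are bounded and one of $I-U$ and $I-T$ is angle-bounded. One of our lemmas further gives strong convergence of the line search method of Gearhart and Koshy [18] for every linear nonexpansive operator. Bauschke, Deutsch, Hundal and Park [19, 20] obtained weak convergence of that method, and strong convergence under additional hypotheses.

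Moving a vector along an orthonormal sequence by slow rotations is a familiar device [8, 9, 14, 15]. The difficulty here is that the operators are linear, both act at every iteration, and the step sizes are dictated by the iterates. We build a chain of rotations in which each link is switched off by one value of the step size. We then add delay lines that make (1.3) produce these values at the right times.

The paper is arranged as follows. Section 2 collects definitions and auxiliary facts. Section 3 states the algorithm and proves the strong convergence results. Section 4 contains the counterexample, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ for strong convergence and $P_C$ for the projection onto a nonempty closed convex set $C$. For an operator $T$, we put $T_\alpha=(1-\alpha)I+\alpha T$.

**Definition 2.1.** An operator $M$ on a real Hilbert space is called

(i) *nonexpansive* if $\|Mx-My\|\le\|x-y\|$ for all $x,y$;

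(ii) *firmly nonexpansive* if $\|Mx-My\|^2\le\langle Mx-My,x-y\rangle$ for all $x,y$;

(iii) *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$;

(iv) *odd about* $\bar x$ if $M(2\bar x-x)=2\bar x-Mx$ for all $x$, and *odd* if this holds with $\bar x=0$;

(v) *angle-bounded* [21] if it is monotone and, for some $a\ge0$ and all $x,y,z$,
$$\langle Mx-Mz,z-y\rangle\le a\langle Mx-My,x-y\rangle .$$

An affine operator is odd about each of its fixed points. Gradients of convex functions are angle-bounded with $a=1$, by cyclic monotonicity. This applies to $I-P_C$, and to $I-T$ when $T$ is linear, self-adjoint and nonexpansive. If $T$ is nonexpansive and $T0=0$, then
$$\|(I-T_\alpha)x\|^2\le2\alpha\langle(I-T_\alpha)x,x\rangle.\tag{2.1}$$

**Lemma 2.1.** *Let $M$ be odd and monotone. Then*
$$|\langle Mx,h\rangle+\langle Mh,x\rangle|\le\langle Mx,x\rangle+\langle Mh,h\rangle.\tag{2.2}$$
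*If $M$ is also angle-bounded, then*
$$|\langle Mx,h\rangle|\le a\langle Mx,x\rangle+\langle Mh,h\rangle.\tag{2.3}$$

*Proof.* Apply (iii) with $y=\pm h$, and (v) with $y=0$ and $z=\pm h$. □

**Lemma 2.2.** [22] *Let $\phi_k,\epsilon_k\ge0$, $\sum\epsilon_k<\infty$ and $0\le\beta_k\le\eta<1$. If $\phi_{k+1}-\phi_k\le\beta_k(\phi_k-\phi_{k-1})+\epsilon_k$ for all $k$, then $\sum\max\{\phi_{k+1}-\phi_k,0\}<\infty$.*

**Lemma 2.3.** *Let $\phi\ge0$ be absolutely continuous on $[s,t]$, and suppose that $\phi'\le-2a\phi+2f\sqrt\phi+g$, where $a\ge0$ and $f,g\ge0$ are integrable. Then*
$$\sqrt{\phi(t)}\le e^{-a(t-s)}\sqrt{\phi(s)}+2\int_s^tf+\Big(\int_s^tg\Big)^{1/2}.$$

*Proof.* The function $\psi(u)=e^{2a(u-t)}\phi(u)$ satisfies $\psi'\le2f\sqrt\psi+g$. Hence $m=\max\sqrt\psi$ satisfies $m^2\le\psi(s)+2m\int f+\int g$, which gives the bound. □

## 3. The Algorithm and Its Strong Convergence

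We consider the algorithm of [7], leaving the step sizes free. Fix $\alpha_1\in(0,\frac12]$ and $\alpha_2\in(0,1)$, and put
$$B=I-U_{\alpha_1},\qquad G=A^*(I-T_{\alpha_2})A .$$

**Algorithm 3.1.** (Inertial primal-dual algorithm)

*Initialization:* Take $x_0,x_1,\omega_0\in H_1$, $\eta\in[0,1)$ and $\{\lambda_k\}\subset(0,1]$. Put $\omega_1=\omega_0$.

*Iterative step:* For $k\ge1$, put $\Delta_k=x_k-x_{k-1}$. With $\beta_k\in[0,\eta]$ and $\gamma_k>0$, compute
$$\begin{cases}y_k=x_k+\beta_k\Delta_k,\quad u_k=y_k-\gamma_kGy_k,\quad v_k=u_k+(1-\lambda_{k+1})\omega_k,\\ \omega_{k+1}=Bv_k,\quad x_{k+1}=u_k-\lambda_{k+1}\omega_{k+1}.\end{cases}$$

From now on, $r_k=(I-T_{\alpha_2})Ay_k$, including in (1.3). In this section we use the following assumptions.

(A1) $U$ and $T$ are nonexpansive, $A\ne0$, and the solution set $\Gamma$ of (1.1) is nonempty.

(A2) $\{\lambda_k\}$ is nonincreasing with a positive limit, and $\sum\beta_k(\|\Delta_k\|^2+\|\omega_{k-1}\|^2)<\infty$.

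(A3) $\inf\gamma_k>0$, and $\gamma_k\|A^*r_k\|^2\le\bar\rho\|r_k\|^2$ for some $\bar\rho<1/\alpha_2$.

**Remark 3.1.** The inertial rule of [7] enforces the summability in (A2). Assumption (A3) holds for (1.3) with $0<\rho<1/\alpha_2$, and for constant step sizes below $1/(\alpha_2\|A\|^2)$. With $\beta_k\equiv0$ and $\lambda_k\equiv1$, the algorithm is (1.2) for the operators $U_{\alpha_1}$ and $T_{\alpha_2}$.

The algorithm commutes with translations, so in the proofs we move a chosen solution to the origin. The first lemma follows the computation in [7].

**Lemma 3.1.** *Under (A1)–(A3), $\{x_k\}$ is bounded and*
$$\sum_k\big(\|\omega_k\|^2+\|u_k-y_k\|^2+\|\Delta_k\|^2\big)<\infty.$$

*Proof.* By (2.1) and (A3), $\|u_k\|^2\le\|y_k\|^2-c\|u_k-y_k\|^2$ with $c=1/(\alpha_2\bar\rho)-1>0$. Since $\langle v_k,\omega_{k+1}\rangle\ge\|\omega_{k+1}\|^2$, expanding the square gives
$$\|x_{k+1}\|^2+\lambda_{k+1}\|\omega_{k+1}\|^2\le\|u_k\|^2+\lambda_{k+1}(1-\lambda_{k+1})\|\omega_k\|^2.$$
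Thus, for $k\ge2$, the numbers $\phi_k=\|x_k\|^2+\lambda_k\|\omega_k\|^2$ satisfy
$$\phi_{k+1}-\phi_k+c\|u_k-y_k\|^2+\lambda_{k+1}^2\|\omega_k\|^2\le\beta_k(\phi_k-\phi_{k-1})+2\beta_k(\|\Delta_k\|^2+\|\omega_{k-1}\|^2).$$
Lemma 2.2 and summation give boundedness and the first two sums. The third follows from $\|\Delta_{k+1}\|\le\eta\|\Delta_k\|+\|u_k-y_k\|+\|\omega_{k+1}\|$. □

Inertia can be removed by a change of variable, with coefficients of the kind used by Attouch and Cabot [23]. Put
$$b_k=\sum_{j\ge k}\beta_k\beta_{k+1}\cdots\beta_j,\qquad s_k=1+b_{k+1}\in\Big[1,\frac1{1-\eta}\Big],\qquad z_k=x_k+b_k\Delta_k.$$
Since $b_k=\beta_ks_k$, we obtain, without using (A1)–(A3),
$$z_{k+1}-z_k=s_k(x_{k+1}-y_k)=-s_k(\lambda_{k+1}Bv_k+\gamma_kGy_k).\tag{3.1}$$

The next lemma treats a single linear operator and allows unbounded step sizes.

**Lemma 3.2.** *Let $M$ be bounded, linear and monotone. Let $z_{k+1}=z_k-a_kMw_k$ for $k\ge1$, where $\inf a_k>0$ and $\sum(\|z_{k+1}-z_k\|^2+\|z_{k+1}-w_k\|^2)<\infty$. Then $z_k\to P_{\ker M}z_1$.*

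*Proof.* Monotonicity gives $\ker M=\ker M^*$. After subtracting $P_{\ker M}z_1$ from $z_k$ and $w_k$, we may assume that every $z_k$ lies in the closure of the range of $M$.

For $s>0$, the operator $J=(I+sM)^{-1}$ is nonexpansive and commutes with $M$. Since $\langle Jw_k,MJw_k\rangle\ge0$,
$$\|Jz_{k+1}\|^2-\|Jz_k\|^2\le2\langle Jz_{k+1},J(z_{k+1}-z_k)\rangle\le2\|z_{k+1}-w_k\|\|z_{k+1}-z_k\|=:\epsilon_k.$$
The sequence $\{\epsilon_k\}$ is summable and independent of $s$. Moreover, $Mw_k\to0$, so $z_k-Jz_k=sJMz_k\to0$. Hence, for every $m$,
$$\limsup_k\|z_k\|^2\le\|Jz_m\|^2+\sum_{k\ge m}\epsilon_k.$$
From $JM=(I-J)/s$ we see that $Jz_m\to0$ as $s\to\infty$. Let $s\to\infty$, and then let $m\to\infty$. □

**Theorem 3.1.** *Assume (A1)–(A3). Suppose that, for some $\bar x\in\Gamma$, $U$ is odd about $\bar x$ and $T$ is odd about $A\bar x$. Then $\{x_k\}$ converges strongly to a point of $\Gamma$ in each of the following cases:*

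(i) *$\sum(\gamma_k-a\lambda_{k+1})^2<\infty$ for some $a>0$;*

(ii) *$\sup\gamma_k<\infty$, and $I-U$ or $I-T$ is angle-bounded;*

(iii) *$T$ is affine, $U_{\alpha_1}=P_C$ for a closed affine subspace $C$, and $\lambda_k\equiv1$.*

*Proof.* Let $\bar x=0$, so that $B$ and $G$ are odd and monotone. By Lemma 3.1, the differences between $x_k,y_k,v_k,z_k,z_{k+1}$ are square summable, and so are $Bv_k$ and $Gy_k$. A strong limit of $\{z_k\}$ is thus a common zero of $B$ and $G$, and lies in $\Gamma$ by (2.1). It remains to prove that $\{z_k\}$ converges.

In case (iii), $y_k\in C$ for $k\ge3$, and (3.1) becomes $z_{k+1}=z_k-s_k\gamma_kP_CGP_Cy_k$. Lemma 3.2 applies.

In the other cases, we combine a change of time with Baillon's correlation argument for odd operators [24]. Suppose first that (i) holds, or that (ii) holds for $I-T$. Let $z(t)$, $t\ge0$, move affinely from $z_k$ to $z_{k+1}$ in time $s_k\lambda_{k+1}$. Let $y(t)$, $v(t)$ and $\mu(t)$ equal $y_k$, $v_k$ and $\gamma_k/\lambda_{k+1}$ on that interval. Then
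$$z'=-Bv-\mu Gy.$$
The interval lengths and $\mu$ are bounded above and away from zero. The functions $y-z$, $v-z$, $Bv$ and $Gy$ are square integrable. Integrating $(\|z\|^2)'$ therefore shows that the nonnegative functions $\langle Bv,v\rangle$ and $\langle Gy,y\rangle$ are integrable.

For $h\ge0$, put $\psi_h(t)=\langle z(t),z(t+h)\rangle$. We claim that there is an integrable $f\ge0$, independent of $h$, with
$$|\psi_h'(t)|\le f(t)+f(t+h).\tag{3.2}$$
Let a superscript $h$ denote evaluation at $t+h$. Up to products of the square integrable functions above, $-\psi_h'$ equals
$$\big[\langle Bv,v^h\rangle+\langle Bv^h,v\rangle\big]+\big[\mu\langle Gy,y^h\rangle+\mu^h\langle Gy^h,y\rangle\big].$$
The first bracket has the required bound by (2.2). In case (ii), $G$ is angle-bounded, and (2.3) bounds the second. In case (i), $|\mu-a|\,\|Gy\|$ is integrable and $y$ is bounded, so we may replace $\mu$ and $\mu^h$ by $a$ and use (2.2). This proves (3.2).

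Now $\|z(t)-z(t+h)\|^2=\psi_0(t)+\psi_0(t+h)-2\psi_h(t)$. For fixed $h$ this tends to zero, because $z'$ is square integrable. Integrating its derivative over $[t,\infty)$ gives
$$\|z(t)-z(t+h)\|^2\le8\int_t^\infty f\qquad(h\ge0).$$
Hence $z(t)$ converges.

If (ii) holds for $I-U$, use intervals of length $s_k\gamma_k$ and interchange $(B,v)$ and $(G,y)$. □

**Remark 3.2.** Case (ii) covers the SFP when its two sets are symmetric about $\bar x$ and $A\bar x$, respectively. The step sizes (1.3) are bounded if $A$ is surjective. In any case, they can be capped by a constant without knowing $\|A\|$.

**Corollary 3.1.** *Assume (A1), (A2) and the oddness in Theorem 3.1, and let $\{\lambda_k\}$ be constant. Fix $\gamma_0>0$ and $0<\rho<1/\alpha_2$. Let $\gamma_k$ be the largest of $\gamma_{k-1},\gamma_{k-1}/2,\gamma_{k-1}/4,\dots$ with $\gamma_k\|A^*r_k\|^2\le\rho\|r_k\|^2$. Then $\{x_k\}$ converges strongly to a solution.*

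*Proof.* Halving stops once $\gamma_k\le\rho/\|A\|^2$. Thus $\{\gamma_k\}$ is eventually constant, and Theorem 3.1(i) applies. □

**Corollary 3.2.** *Let $T$ be linear and nonexpansive. The Gearhart–Koshy iterates*
$$x_{k+1}=x_k-a_k(x_k-Tx_k),\qquad a_k=\frac{\langle x_k,x_k-Tx_k\rangle}{\|x_k-Tx_k\|^2},$$
*with $a_k=1$ if $x_k=Tx_k$, converge strongly to $P_{F(T)}x_1$.*

*Proof.* We have $a_k\ge\frac12$ and $\|x_{k+1}-x_k\|^2=\|x_k\|^2-\|x_{k+1}\|^2$. Apply Lemma 3.2 with $M=I-T$ and $w_k=z_k=x_k$. □

## 4. A Linear Counterexample

Fix $\lambda\in(0,1]$, $\eta\in[0,1)$, $\rho>0$ and $p\in(\frac13,\frac12)$. The letters $c$ and $C$ denote positive constants depending only on these numbers. We take $\lambda_k\equiv\lambda$, $x_1=x_0$ and $\omega_0=0$. The factors $\beta_k\in[0,\eta]$ are arbitrary.

Put $\tau_1=0$ and $\tau_{k+1}=\tau_k+s_k$. Let $z(t)$ be the piecewise affine curve with $z(\tau_k)=z_k$. On $[\tau_k,\tau_{k+1})$, let $x,y,v,\gamma$ equal $x_k,y_k,v_k,\gamma_k$. By (3.1), if $B$ and $G$ are linear,
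$$z'=-(\lambda B+\gamma G)z+\pi,\qquad\pi=\lambda B(z-v)+\gamma G(z-y).\tag{4.1}$$

Put
$$N(h)=(\|Bh\|^2+\|Gh\|^2)^{1/2},\qquad D(h)=\langle Bh,h\rangle+\langle Gh,h\rangle.$$
We call a linear pair $(B,G)$ *$\kappa$-small* if $\|Bh\|^2\le\kappa\langle Bh,h\rangle$ and $\|Gh\|^2\le\kappa\langle Gh,h\rangle$ for all $h$. The first inequality means $\|B-\frac\kappa2I\|\le\frac\kappa2$, and likewise for the second. Hence the property passes to adjoints, and it implies $\|B\|,\|G\|\le\kappa$ and $N(h)^2\le\kappa D(h)$.

**Lemma 4.1.** *There is $\bar\kappa>0$, depending only on $\lambda,\eta,\rho$, with the following property. If $(B,G)$ is $\kappa$-small with $\kappa\le\bar\kappa$, and $\gamma_k\in[\rho,2\rho]$ for all $k$, then*
$$\|x-z\|+\|y-z\|+\|v-z\|\le CN(z),\tag{4.2}$$
$$|\langle\pi,h\rangle|\le CN(z)\sqrt{\kappa D(h)}\quad\text{for all }h,\tag{4.3}$$
$$(\|z\|^2)'\le-cD(z),\qquad\int_0^\infty N(z)^2\le C\kappa\|x_0\|^2.\tag{4.4}$$

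*Proof.* Put $N_k=N(z_k)$ and $K=2(4\rho+2)/(1-\eta)$. We show by induction that $\|\Delta_k\|,\|\omega_k\|\le KN_k$. This is clear for $k=1$.

If it holds for $k$, then $\|y_k-z_k\|\le CN_k$, and so $\|Gy_k\|\le2N_k$ for small $\bar\kappa$. In turn, $\|v_k-z_k\|\le CN_k$ and $\|\omega_{k+1}\|\le2N_k$. On $[\tau_k,\tau_{k+1}]$, we thus have $\|z-z_k\|\le CN_k$ and
$$N(z)\ge(1-C\kappa)N_k\ge\tfrac{1+\eta}2N_k.$$
It follows that
$$\|\Delta_{k+1}\|\le(\eta K+4\rho+2)N_k=\tfrac{1+\eta}2KN_k\le KN_{k+1},$$
and $\|\omega_{k+1}\|\le4N_{k+1}\le KN_{k+1}$. This completes the induction and proves (4.2).

Moving $B$ and $G$ onto $h$ in $\langle\pi,h\rangle$ gives (4.3). In particular, $|\langle\pi,z\rangle|\le C\kappa D(z)$, and (4.4) follows from (4.1). □

We now choose the scales. Put $\sigma=(1-2p)/6\in(0,\frac1{18})$ and
$$L_n=2^{n^2},\quad\delta_n=L_n^{-p},\quad\theta_n=\frac1{L_n(\delta_n-\delta_{n+1})},\quad d_n=\frac{2^{-n}}{L_n},\quad\kappa_n=L_n^{-2\sigma},\quad\nu_n=\theta_{n-1}\sqrt{L_n}.$$
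Since $L_{n+1}/L_n=2\cdot4^n$, both $C^n$ and $L_{n+1}/L_n$ are of the form $L_n^{o(1)}$. For large $n$,
$$L_n^{p-1}\le\theta_n\le2L_n^{p-1},\qquad\nu_n=L_n^{-3\sigma+o(1)},\qquad\nu_{n+1}\le\nu_n/2.$$
The construction starts at a sufficiently large index $n_0$. No constant depends on $n_0$. The space will be the orthogonal sum of a *carrier*, which retains the norm, and of *clocks*, which set the step sizes.

**The carrier.** Let $K_0$ have the orthonormal basis $\{e_n\}_{n\ge n_0}$. Write $h[n]=\langle h,e_n\rangle$, with $h[n_0-1]=0$. Let $\Pi_n$ be the projection onto the closed span of $\{e_i\}_{i\ge n}$. Define
$$\Lambda e_n=d_ne_n,\qquad J_nh=h[n]e_{n+1}-h[n+1]e_n,$$
$$G_0=\Lambda-\sum_{n\ge n_0}\theta_nJ_n,\qquad B_0=\Lambda+\frac1\lambda\sum_{n\ge n_0}\theta_n(\rho+\delta_{n+1})J_n.$$
Each $J_n$ is skew. So on $K_0$ we have $D(h)=2\sum d_nh[n]^2$ and $N(h)^2\le C\sum\theta_{n-1}^2h[n]^2$. Since $\theta_{n-1}^2/d_n=L_n^{2p-1+o(1)}$, the pair $(B_0,G_0)$ is $\kappa$-small with $\kappa\to0$ as $n_0\to\infty$. Also, $\|\Pi_nB_0\|+\|\Pi_nG_0\|\le C\theta_{n-1}$.

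The purpose of these definitions is the formula
$$M(\gamma):=\lambda B_0+\gamma G_0=(\lambda+\gamma)\Lambda-\sum_{n\ge n_0}\theta_n(\gamma-\rho-\delta_{n+1})J_n.$$
The step size $\rho+\delta_n$ disconnects $e_{n-1}$ from $e_n$, and turns $e_n$ toward $e_{n+1}$ at speed $1/L_n$.

If $w'=-M(\bar\gamma)w+f$ for a positive step function $\bar\gamma$, then differentiating $\|\Pi_iw\|^2$ gives
$$\|\Pi_iw(t)\|\le\|\Pi_iw(s)\|+\int_s^t\Big(\theta_{i-1}|\bar\gamma-\rho-\delta_i|\,|w[i-1]|+\|\Pi_if\|\Big).\tag{4.5}$$

**Lemma 4.2.** *There are times $0=t_{n_0-1}<t_{n_0}<\cdots$ with $L_n\le t_n-t_{n-1}\le2L_n$ and the following property. Put $\bar\gamma=\rho+\delta_n$ on $I_n=[t_{n-1},t_n)$, and let $\xi'=-M(\bar\gamma)\xi$ with $\xi(0)=e_{n_0}$. Then $\|\xi\|\le1$, $\Pi_n\xi=\xi$ on $I_n$, $\xi[n](t_{n-1})\ge\frac12$ and $\xi[n](t_n)=0$. Moreover,*
$$\|\xi(t)-e_n\cos u-e_{n+1}\sin u\|\le C2^{-n_0}\qquad(t=t_{n-1}+uL_n\in I_n).\tag{4.6}$$

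*Proof.* Suppose that $\xi$ has been constructed up to $t_{n-1}$, with $\Pi_n\xi=\xi$ and $\xi[n]>0$ at that time. The norm of $\xi$ is nonincreasing, and on $I_j$ it decays at rate at most $Cd_j$. Hence $a=\|\xi(t_{n-1})\|\ge1-C2^{-n_0}$. By (4.5),
$$\|\Pi_{n+1}\xi(t_{n-1})\|\le2\theta_n\sum_{n_0\le j<n}\delta_jL_j\le C(L_{n-1}/L_n)^{1-p}\le C2^{-n}.$$

Continue with $\bar\gamma=\rho+\delta_n$. The range of $\Pi_n$ is then invariant. On it, $-L_nM(\bar\gamma)$ differs from $J_n$ by at most $CL_n(d_n+\theta_{n+1}\delta_n)\le C2^{-n}$. Thus, for $0\le u\le2$,
$$\|\xi(t_{n-1}+uL_n)-a(e_n\cos u+e_{n+1}\sin u)\|\le C2^{-n}.$$
Let $t_n$ be the first zero of $\xi[n]$ after $t_{n-1}$. It corresponds to some $u\in[1,2]$, where $\xi[n+1]\ge\frac12$. This completes the induction. □

Note that $t_n\le3L_n$, and that these times do not depend on $\{\beta_k\}$.

**The clocks.** For $n\ge n_0$, let $K_n=\ell^2(\{0,1,\dots\})$. Let $S$ be the backward shift, $(Sh)[i]=h[i+1]$, and let $E$ be the projection onto coordinate $0$. Define
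$$G_n=\frac{\kappa_n}{4\rho}E,\qquad B_n=\frac1\lambda\Big(\kappa_n\big(I-S-\tfrac14E\big)+\frac1{L_n}I\Big).$$
The identity $2\langle(I-S)h,h\rangle=\|(I-S)h\|^2+h[0]^2$ shows that $(B_n,G_n)$ is $C\kappa_n$-small and that $\langle B_nh,h\rangle\ge\|h\|^2/L_n$.

Put $c_n=(2^n\kappa_nL_n)^{-1/2}$, and define $f_n\in K_n$ by
$$f_n[i]=\begin{cases}c_n,&\kappa_nt_{n-1}\le i<\kappa_nt_n,\\0,&\text{otherwise.}\end{cases}$$
Then $\|f_n\|^2\le3\cdot2^{-n}$.

**Example 4.1.** Let $H_1=H_2=K_0\oplus\bigoplus_{n\ge n_0}K_n$, and let $B$ and $G$ be the direct sums of the operators above. Let $A=I$ on $K_0$ and $A=(\rho/(\rho+\delta_n))^{1/2}I$ on $K_n$. Put
$$U=I-\frac1{\alpha_1}B,\qquad T=I-\frac1{\alpha_2}A^{-1}GA^{-1},\qquad x_0=e_{n_0}\oplus\bigoplus_{n\ge n_0}f_n.$$
For large $n_0$, $U$ and $T$ are firmly nonexpansive. They give back $B$ and $G$ as in Section 3, and $\Gamma=\{0\}$ because $B$ is injective.

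Run Algorithm 3.1 on this example with the rule (1.3). Let $g_j(t)$ be the norm of the component of $Gy(t)$ in $K_j$. Since $r_k=A^{-1}Gy_k$, the rule becomes a weighted mean:
$$\gamma=\rho+\frac{\sum_{j\ge n_0}\delta_jg_j^2}{g_0^2+\sum_{j\ge n_0}g_j^2}.\tag{4.7}$$
If $Gy_k=0$, the step size has no effect and we regard it as $\rho$; we shall see that this never happens. Thus $\gamma_k\in[\rho,2\rho]$, and Lemma 4.1 applies to each block separately.

Call $t^*\ge0$ *good* if, with $I_n^*=I_n\cap[0,t^*]$,
$$\int_{I_n^*}|\gamma-\bar\gamma|\le\sqrt{L_n}\qquad(n\ge n_0).\tag{4.8}$$
We show that, up to a good time, the carrier follows $\xi$ and contributes little to (4.7). The clocks then improve (4.8).

**Lemma 4.3.** *Let $t^*$ be good. Then the carrier component of $z$ stays within $C\nu_{n_0-1}$ of $\xi$ on $[0,t^*]$, and*
$$\int_{I_n^*}g_0^2\le C\nu_{n-1}^2\qquad(n\ge n_0).\tag{4.9}$$

*Proof.* All vectors in this proof are carrier components, and all times are at most $t^*$. By (4.4), $\|z\|\le1$. Put $f=z'+M(\bar\gamma)z=\pi-(\gamma-\bar\gamma)G_0z$. By (4.2),
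$$\|\Pi_if\|\le C\theta_{i-1}\big(N(z)+|\gamma-\bar\gamma|\big).$$
The Cauchy–Schwarz inequality, (4.4) and (4.8) therefore give
$$\int_0^t\|\Pi_if\|\le C\theta_{i-1}\sqrt{L_n}\qquad(t\le t_n).\tag{4.10}$$

*The coordinates from $n$ on.* Put $m_n=z[n](t_{n-1})/\xi[n](t_{n-1})$. We prove by induction that
$$\|\Pi_n(z-m_n\xi)(t_{n-1})\|\le\nu_n.\tag{4.11}$$
For $n=n_0$, we have $m_n=1$ and the left side vanishes. Suppose that (4.11) holds for all indices $j\le n$. Apply (4.5) on $I_j$ with $i=j$, where the coupling term is zero. By (4.10),
$$\|\Pi_j(z-m_j\xi)\|\le C\nu_j\quad\text{on }[t_{j-1},t_j].\tag{4.12}$$
Hence $|m_{j+1}-m_j|\le C\nu_j$, and $|(z-m_{n+1}\xi)[n+1]|\le C\nu_j$ on $I_j$.

Now apply (4.5) on $[0,t_n]$ with $i=n+2$. Since $\delta_jL_j\nu_j\le C4^{j(1-p)}\sqrt{L_j}$ and $4^{n(1-p)}\theta_{n+1}\le C\theta_n$, we obtain
$$\|\Pi_{n+2}(z-m_{n+1}\xi)(t_n)\|\le C\theta_{n+1}\Big(\sum_{j=n_0}^n\delta_jL_j\nu_j+\sqrt{L_n}\Big)\le C\theta_n\sqrt{L_n}\le C2^{-n}\nu_{n+1}.$$
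Coordinate $n+1$ vanishes by the definition of $m_{n+1}$. So (4.11) holds for $n+1$. It follows that (4.12) holds throughout and that $|m_n-1|\le C\nu_{n_0}$.

*The coordinates below $n$.* On $[t_{n-1},t_n]$, put $h=(I-\Pi_n)z$. Then
$$N(z)^2\le2\kappa D(h)+C\theta_{n-1}^2.\tag{4.13}$$
Take the inner product of (4.1) with $h$. Only $J_{n-1}$ couples $h$ to $\Pi_nz$, so (4.3) and (4.13) give
$$(\|h\|^2)'+cD(h)\le2\theta_{n-1}|\gamma-\bar\gamma|\,\|h\|+C\theta_{n-1}^2.\tag{4.14}$$
Here $D(h)\ge2d_{n-1}\|h\|^2$ and $d_{n-1}L_n=2^n$. By Lemma 2.3 and (4.8),
$$\|h(t_n)\|\le\exp(-c2^n)+C\nu_n\le C\nu_n.$$
Also $|z[n](t_n)|\le C\nu_n$ by (4.12), because $\xi[n](t_n)=0$. Thus $\|(I-\Pi_{n+1})z(t_n)\|\le C\nu_n$.

Applied to the preceding interval, this shows that $\|h(t_{n-1})\|\le C\nu_{n-1}$; for $n=n_0$, we have $h=0$. Lemma 2.3 now gives $\|h\|\le C\nu_{n-1}$ on $I_n^*$. Together with (4.12), this proves the first assertion.

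Finally, integrating (4.14) gives $\int_{I_n^*}D(h)\le C\nu_{n-1}^2$. Since $g_0\le CN(z)$ by (4.2), the bound (4.9) follows from (4.13). □

**Lemma 4.4.** *Let $t^*$ be good. Then, for every $n\ge n_0$, we have $g_0>0$ and $0\le\gamma-\rho\le2\delta_{n-1}$ on $I_n^*$, and*
$$\int_{I_n^*}|\gamma-\bar\gamma|\le\tfrac12\sqrt{L_n}.$$

*Proof.* By Lemma 4.3, (4.2) and (4.6), the carrier component of $y$ on $I_n^*$ is close to a unit vector in the span of $e_n$ and $e_{n+1}$. Since $\|G_0h\|\|h\|\ge\langle\Lambda h,h\rangle$, we get $g_0\ge d_{n+1}/4$.

*The clocks $j\le n-2$.* By (4.4), the squared norm of the component of $z$ in $K_j$ is at most $3\cdot2^{-j}\exp(-ct/L_j)$. If such clocks exist, then $t\ge L_{n-1}$ on $I_n$, and so $\sum_{n_0\le j\le n-2}g_j^2\le C\exp(-c4^n)$. Comparison with $g_0^2$ shows that their total weight in (4.7) is at most $1/L_n$. Hence
$$0\le\gamma-\rho\le\delta_{n-1}+1/L_n\le2\delta_{n-1}\quad\text{on }I_n^*.$$

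*The clocks $j\ge\max\{n-1,n_0\}$.* Put $\bar t=\min\{t_n,t^*\}$. The last bound gives
$$\int_0^{\bar t}(\gamma-\rho)^2\le L_n^{1-2p+o(1)}\le L_j^{1-4\sigma}=L_j\kappa_j^2.\tag{4.15}$$
Work in $K_j$, and let $\zeta(t)=\exp(-t(\lambda B_j+\rho G_j))f_j$. Since $\lambda B_j+\rho G_j=\kappa_j(I-S)+I/L_j$, expanding the exponential gives
$$\zeta[0](t)=c_je^{-t/L_j}\,\mathbb P\big(\kappa_jt_{j-1}\le X(t)<\kappa_jt_j\big),$$
where $X$ is a Poisson process of rate $\kappa_j$.

The time at which $X$ reaches $\lceil\kappa_js\rceil$ has mean $\lceil\kappa_js\rceil/\kappa_j$ and variance $\lceil\kappa_js\rceil/\kappa_j^2$. For $s\le3L_j$, its expected distance from $s$ is therefore at most $C(L_j/\kappa_j)^{1/2}$. Taking $s=t_{j-1}$ and $s=t_j$, we see that the probability above differs from the indicator $\mathbf 1_{I_j}$ by at most $C(L_j/\kappa_j)^{1/2}$ in $L^1(0,\infty)$. Put
$$\chi_j(t)=\frac{\kappa_jc_j}{4\rho}e^{-t/L_j}\mathbf 1_{I_j}(t).$$
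Since $\sigma\le\frac1{10}$, we obtain
$$\int_0^\infty(\|G_j\zeta\|-\chi_j)^2\le C\kappa_j(\kappa_jL_j)^{-1/2}\le C\kappa_j^3.\tag{4.16}$$

The difference $w=z-\zeta$ satisfies $w(0)=0$ and
$$w'=-(\lambda B_j+\gamma G_j)w-(\gamma-\rho)G_j\zeta+\pi.$$
The operator $G_j$ is self-adjoint and positive semidefinite, and $\langle G_j\zeta,\zeta\rangle\le C/L_j$. Thus $|\langle G_j\zeta,w\rangle|\le C(D(w)/L_j)^{1/2}$. With (4.3) and Young's inequality, this gives
$$(\|w\|^2)'+cD(w)\le C(\gamma-\rho)^2/L_j+C\kappa_jN(z)^2.$$
By (4.15) and (4.4), $\int_0^{\bar t}D(w)\le C\kappa_j^2$. Moreover, (4.2) gives
$$\|G_j(y-\zeta)\|^2\le C\kappa_jD(w)+C\kappa_j^2N(z)^2.$$
Integrating and using (4.16), we arrive at
$$\int_0^{\bar t}(g_j-\chi_j)^2\le C\kappa_j^3.\tag{4.17}$$

*The step size.* On $I_n$, we have $\chi_n^2\ge c2^{-n}\kappa_n/L_n$, and $\chi_j=0$ for $j\ne n$. Put
$$W=g_0^2+\sum_{j\ge\max\{n-1,n_0\}}(g_j-\chi_j)^2.$$
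By (4.9) and (4.17), $\int_{I_n^*}W\le C(\nu_{n-1}^2+\kappa_{n-1}^3)=L_n^{-6\sigma+o(1)}$.

In (4.7), the carrier and the clocks with $j\ge n-1$, $j\ne n$, have total weight at most $4W/\chi_n^2$. This is immediate if $g_n\ge\chi_n/2$, and otherwise $4W/\chi_n^2\ge1$. Therefore
$$|\gamma-\bar\gamma|\le\frac1{L_n}+\frac{4\delta_{n-1}W}{\chi_n^2}\quad\text{on }I_n^*.$$
Since $1-p-3\sigma=\frac12$, integration gives
$$\int_{I_n^*}|\gamma-\bar\gamma|\le2+L_n^{1-p-4\sigma+o(1)}=2+L_n^{1/2-\sigma+o(1)}\le\tfrac12\sqrt{L_n}.\qquad□$$

**Theorem 4.1.** *Let $\alpha_1\in(0,\frac12]$, $\alpha_2\in(0,1)$, $\lambda\in(0,1]$, $\eta\in[0,1)$, $\rho\in(0,1/\alpha_2)$, $\varepsilon\in(0,1)$ and $q\in(0,\frac12)$. There exist linear firmly nonexpansive operators $U,T$ on $\ell^2$, a diagonal operator $A$ with entries in $[1-\varepsilon,1]$, and a point $x_0\ne0$, such that $\Gamma=\{0\}$ and Algorithm 3.1 with $\lambda_k\equiv\lambda$ has the following properties.*

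(i) *Let $x_1=x_0$ and $\omega_0=0$, and use the self-adaptive rule (1.3). Then, for every choice of $\beta_k\in[0,\eta]$,*
$$\|x_k\|\ge(1-\varepsilon)\|x_0\|,\qquad0\le\gamma_k-\rho\le\varepsilon k^{-q}\qquad(k\ge1).$$
*In particular, under (A2), $\{x_k\}$ converges weakly but not strongly.*

(ii) *With any constant step size in $(0,1/\alpha_2)$, and under (A2), the iterates converge strongly to $0$ from all starting points.*

*Proof.* Choose $p$ with $\max\{q,\frac13\}<p<\frac12$, and take Example 4.1 with $n_0$ large. The good times form a closed interval containing $0$. By Lemma 4.4 and the continuity of the integrals in (4.8), this interval has no finite right endpoint. So every time is good.

By Lemma 4.3, (4.2) and (4.6), the norm of the carrier component of $x_k$ tends to $1$ as $n_0\to\infty$, uniformly in $k$ and $\{\beta_k\}$. Also $\|x_0\|^2\le1+6\cdot2^{-n_0}$. This gives the first inequality in (i).

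If $\tau_k\in I_n$, then $k\le\tau_k+1\le4L_n$. Hence Lemma 4.4 gives $0\le\gamma_k-\rho\le2\delta_{n-1}\le\varepsilon k^{-q}$. Under (A2), weak convergence to the unique solution $0$ is the conclusion of [7, Theorem 3.1].

Since $\|A\|\le1$, the constant step sizes in (ii) satisfy (A3), and Theorem 3.1(i) applies. □

**Corollary 4.1.** *Let $1\le r<\infty$, and consider Algorithm 3.1 with constant $\{\lambda_k\}$ under (A1)–(A3). The condition that $\{\gamma_k-\rho\}\in\ell^r$ for some $\rho>0$ guarantees strong convergence for all linear $U$ and $T$ if and only if $r\le2$.*

*Proof.* For $r\le2$, use Theorem 3.1(i). For $r>2$, use Theorem 4.1 with $q>1/r$. □

**Remark 4.1.** (i) The choice $\lambda=1$, $\eta=0$, $\alpha_1=\alpha_2=\frac12$ gives a linear counterexample to strong convergence of (1.2)–(1.3) for every $\rho\in(0,2)$.

(ii) The step sizes in Theorem 4.1 are bounded. Thus angle-boundedness cannot be omitted from Theorem 3.1(ii).

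(iii) Cesàro averaging does not restore strong convergence. Among the indices with $\tau_k<t_n$, all but a fraction $O(4^{-n})$ have $\tau_k\in I_n$. For these, $\langle x_k,e_n+e_{n+1}\rangle\ge\frac25$, because $\cos u+\sin u>0.49$ on $[0,2]$. Since the iterates are bounded, their Cesàro means have no strong limit. For a single nonlinear firmly nonexpansive operator, such behavior was found in [10].

## 5. The Conclusion

The self-adaptive step size (1.3) preserves weak convergence for the SCFP, but it can lose the strong convergence that constant step sizes give for linear operators. This happens even when $A$ is nearly the identity and the step sizes converge at a polynomial rate. Among the $\ell^r$ conditions, square summability of the deviation from a constant is exactly what excludes the failure. For affine and odd nonexpansive operators, the halving rule of Corollary 3.1 avoids both this failure and the computation of $\|A\|$.

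Two questions remain open. Our starting point is specially constructed, and we do not know whether failure can occur on an open set of starting points. We also do not know whether the bound on the step sizes in Theorem 3.1(ii) is needed for the rule (1.3).

## References

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221-239.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[5] H. Cui, F. Wang, Iterative methods for the split common fixed point problem in Hilbert spaces, Fixed Point Theory Appl. 2014 (2014), 78.

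[6] J. Zhao, D. Hou, A self-adaptive iterative algorithm for the split common fixed point problems, Numer. Algor. 82 (2019), 1047-1063.

[7] J. Zhao, Y. Li, A new inertial self-adaptive algorithm for split common fixed-point problems, J. Nonlinear Var. Anal. 5 (2021), 43-57.

[8] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[9] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[10] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[11] M.N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

[12] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1-9.

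[13] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995), 109-120.

[14] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).

[15] E. Kopecká, V. Müller, A product of three projections, Studia Math. 223 (2014), 175-186.

[16] B. Kaltenbacher, A. Neubauer, O. Scherzer, Iterative Regularization Methods for Nonlinear Ill-Posed Problems, de Gruyter, Berlin, 2008.

[17] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020), 605-636.

[18] W.B. Gearhart, M. Koshy, Acceleration schemes for the method of alternating projections, J. Comput. Appl. Math. 26 (1989), 235-249.

[19] H.H. Bauschke, F. Deutsch, H. Hundal, S.H. Park, Fejér monotonicity and weak convergence of an accelerated method of projections, in: Constructive, Experimental, and Nonlinear Analysis, CMS Conf. Proc. 27, Amer. Math. Soc., 2000.

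[20] H.H. Bauschke, F. Deutsch, H. Hundal, S.H. Park, Accelerating the convergence of the method of alternating projections, Trans. Amer. Math. Soc. 355 (2003), 3433-3461.

[21] H. Brezis, F.E. Browder, Nonlinear integral equations and systems of Hammerstein type, Adv. Math. 18 (1975), 115-147.

[22] P.E. Maingé, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008), 223-236.

[23] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018), 849-874.

[24] J.B. Baillon, Quelques propriétés de convergence asymptotique pour les contractions impaires, C. R. Acad. Sci. Paris Sér. A 283 (1976), 587-590.
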